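# The Limits of Spreading Metrics for Embedding Graphs in Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove integrality gaps for spreading metric relaxations of the problem of embedding an $n$-vertex graph in the $d$-dimensional mesh with minimum total edge length. The usual way to strengthen the linear program of Even, Naor, Rao and Schieber is to bring its metric closer to a sum of cuts. We show that, for every fixed $d\ge2$, the gap is $\Omega(\sqrt{\log n})$ even when the metric is required to be exactly such a sum, that is, an $\ell_1$ metric. The instances are bounded-degree series-parallel graphs with integer capacities of size $O(n)$. The same bound follows for the negative-type semidefinite relaxation, and for the original linear program on planar graphs.

For $d=2$, a gap survives a much stronger requirement. We construct unit-capacity graphs of maximum degree five that have an embedding of cost $O(n)$ in the three-dimensional mesh, with distances that satisfy all the two-dimensional spreading constraints. Their best embedding in the two-dimensional mesh costs $\Theta(n(\log n)^{1/4})$.

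## 1 Introduction

Even, Naor, Rao and Schieber [ENRS00] introduced *spreading metrics* as a source of lower bounds for graph optimization problems. One of their applications is to place the vertices of a graph at distinct points of the $d$-dimensional mesh so that the total edge length is small. For this problem a metric is spreading if, roughly, every ball of radius $r$ holds $O(r^d)$ vertices, as it does in the mesh. The *volume* of the metric is the sum of the edge lengths, weighted by capacity. Their algorithm turns a spreading metric into an embedding that costs $O(\log n\log\log n)$ times the volume. The factor was later lowered to $O(\log n)$ [RV13], and the standard example of a bounded-degree expander shows that their linear program cannot give less.

We ask how much more could be gained from better spreading metrics. Distances in a mesh are sums of cut metrics, and the expander is a bad example because its metric is far from every such sum. For $d=1$, the algorithms that beat the logarithmic factor do so by handling cuts better [CHKR10, FL07, JQ26]. One might therefore expect that a spreading metric which is a sum of cuts can be rounded at little cost in any dimension.

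We show that this is false for every $d\ge2$. There are two different obstructions. The first is *bending*: paths must deviate from straight lines to make room for the vertices on them, and deviations at different scales accumulate. The second, which we establish in the plane, is *crossing*: paths that pass one another cheaply in three dimensions must intersect in two.

### 1.1 Results

Our first result is that, for every fixed $d\ge2$, an optimal embedding can cost $\Omega(\sqrt{\log n})$ times the volume of an $\ell_1$ spreading metric. Hence an analysis that bounds the cost of its output in terms of this volume cannot establish a factor of $o(\sqrt{\log n})$. This holds for any rounding method and any running time, even if one could optimize exactly over the cut cone. The instances are capacitated series-parallel graphs. On planar graphs, the gap of the linear program of [ENRS00] thus rises from $O(\log\log n)$ for $d=1$ [RR04] to $\Omega(\sqrt{\log n})$ for $d\ge2$.

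Our second result is for $d=2$. Suppose that the spreading metric is required to come from an actual embedding in $\mathbb Z^3$. Such a metric is Euclidean up to a constant factor, and it satisfies every constraint, linear or not, that is valid for three-dimensional embeddings. We show that the gap is still $\Omega((\log n)^{1/4})$, on bounded-degree graphs with unit capacities.

Both results concern relaxations and use no complexity assumption. We do not prove hardness of approximation, and we do not prove a general upper bound matching either result.

### 1.2 Comparison to prior work

Hansen [Ha89] gave an $O(\log^2 n)$ approximation for mesh embedding. The algorithm of [ENRS00] computes a linear ordering and lays it along a space-filling curve. Rotter and Vygen [RV13] showed that the optimum of this ordering problem can exceed the mesh optimum by a logarithmic factor, which invalidated an $O(\sqrt{\log n})$ bound claimed in [CMM07]. They also obtained the $O(\log n)$ approximation, using the tree embeddings of [FRT04]. Their lower bound applies to one method of rounding, whereas ours applies to the relaxation itself. Gupta and Sidiropoulos [GS13] proved polynomial gaps for a variant in which some vertices have prescribed positions. No vertex is prescribed here. For $d=1$, every constant factor is NP-hard [Bo26].

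For sparsest cut, the negative-type relaxation has gap $\Omega(\sqrt{\log n})$ with general demands [NY17], and $\Omega(\sqrt{\log n}/(\log\log n)^3)$ with uniform demands [OAI26]. Those examples use metrics that are far from $\ell_1$, so they give no bound for the relaxations in our two theorems. We know of no earlier superconstant gap for $\ell_1$ spreading metrics.

Our first family modifies the Laakso graphs [La00, LP01]. These graphs and the related diamond graphs need distortion $\Omega(\sqrt{\log n})$ in Euclidean space [NR03, LMN05]. Those bounds assume that no distance is contracted, and they produce one long edge. We may assume only that the map is one-to-one, and we need a long *average* edge. Associating a martingale with a map of such a graph is a known idea (see [Os14]), and our potential argument is a form of Burkholder's weak-type inequality for the square function [Bu66]. The new ingredient is a branching rule under which injectivity alone forces the martingale to move at a constant fraction of the scales, while balls remain small.

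Our second family is a discrete version of the spaces of [La00]. Counting crossings over all scales goes back to Leighton [Le84]. To convert crossings into total length when wires may overlap freely, we use a stopping-time decomposition in the style of Calderón and Zygmund [CZ52].

Section 2 defines the relaxations and states the theorems. Section 3 constructs the series-parallel graphs, and Section 4 bounds the cost of embedding them. Section 5 treats the second family.

## 2 The relaxations

In this section we fix notation and state our results. The dimension $d$ is a constant, and $|\cdot|$ applied to a vector is the Euclidean norm. The mesh embedding problem is the following.

**Input:** An undirected graph $G=(V,E)$ on $n$ vertices, with capacities $c(e)\ge1$.

**Output:** An *embedding*, that is, a one-to-one map $h:V\to\mathbb Z^d$, of minimum cost $\sum_{uv\in E}c(uv)\,\|h(u)-h(v)\|_1$.

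Denote the minimum cost by $\mathsf{opt}_d(G)$. Lower bounds on $\mathsf{opt}_d(G)$ remain valid if the image of $h$ is confined to a box.

Following [ENRS00, Section 6.2], call a metric $\rho$ on $V$ *$d$-spreading* if

$$\sum_{u\in U}\rho(u,v)\ \ge\ \tfrac14(|U|-1)^{1+1/d}\qquad\text{for all } U\subseteq V \text{ and } v\in U .$$

Its volume is $\sum_{uv\in E}c(uv)\rho(u,v)$. Let $\tau_d(G)$ be the least volume of a $d$-spreading metric. Let $\tau_d^{\rm neg}(G)$ and $\tau_d^{\rm cut}(G)$ be the least volumes when the metric must also be of negative type, or an $\ell_1$ metric, respectively. Every $\ell_1$ metric has negative type. Together with Lemma 3 below, applied with $C=3^d$, this gives

$$\tau_d(G)\ \le\ \tau^{\rm neg}_d(G)\ \le\ \tau^{\rm cut}_d(G)\ \le\ 3\,\mathsf{opt}_d(G).$$

**Theorem 1:** For every fixed $d\ge2$ there is an infinite family of series-parallel graphs, with maximum degree at most $3^d+1$ and integer capacities of size $O(n)$, such that

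$$\mathsf{opt}_d(G)=\Omega\big(\sqrt{\log n}\big)\cdot\tau_d^{\rm cut}(G).$$

**Theorem 2:** There is an infinite family of graphs $H$, with unit capacities and maximum degree five, such that:

(i) $H$ has an embedding $g$ in $\mathbb Z^3$ of cost $O(n)$ for which the metric $\|g(u)-g(v)\|_1$ is $2$-spreading;

(ii) $\mathsf{opt}_2(H)=\Theta\big(n(\log n)^{1/4}\big)$.

**Remarks:**

1. The constant $\frac14$ in the spreading constraints plays no role. Both theorems hold with any other constant, by scaling.

2. We use two published results. The shortest-path metric of a series-parallel graph embeds in $\ell_1$ with distortion bounded by an absolute constant [GNRS04]. Under every continuous map of $K_{3,3}$ to the plane, the images of some two edges with no common endpoint intersect [vK32].

We verify the spreading constraints by counting vertices in balls.

**Lemma 3:** Suppose that $\rho(u,v)\ge1$ for $u\neq v$, and that every closed ball of radius $r\ge1$ holds at most $Cr^d$ vertices. Then $C^{1/d}\rho$ is $d$-spreading.

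**Proof:** The $i$-th closest vertex of $U-\{v\}$ to $v$ is at distance at least $(i/C)^{1/d}$. The claim follows from $\sum_{i=1}^m i^{1/d}\ge\frac12m^{1+1/d}$. □

## 3 A family of series-parallel graphs

In this section we construct the graphs of Theorem 1 and show that their balls are small. Fix $d\ge2$ and $K\ge2$, and put $b=3^d$.

We define multigraphs $G_0,\dots,G_K$. Every edge $e$ has an orientation, used only for bookkeeping, an integer *state* $\sigma(e)$, and a *flow* $\varphi(e)$. The graph $G_0$ is a single edge of state $0$ and flow $1$.

To obtain $G_{i+1}$, replace each edge $e=(x,y)$ of $G_i$ as follows. Create two new vertices $x',y'$, a *left child* $(x,x')$, a *right child* $(y',y)$, and one or more *middle children* $(x',y')$.

- If $\sigma(e)<0$, there is one middle child. All three children have state $\sigma(e)+1$ and flow $\varphi(e)$.
- If $\sigma(e)\ge0$, there are $b$ parallel middle children, each of state $\sigma(e)+1$ and flow $\varphi(e)/b$. The left and right children have state $-\sigma(e)$ and flow $\varphi(e)$.

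After $k$ generations, an edge of state $0$ has length $3^k$ and has $3^{dk}$ edges at its midpoint. Up to a constant, this is all that the spreading constraints allow. The negative states act as delays, which keep the remaining descendants from raising the count by more than a constant factor.

The instance $G$ is $G_K$ with capacities $c(e)=b^K\varphi(e)$. Parallel edges may be merged by adding their capacities. The graph is series-parallel, and its capacities are integers between $1$ and $b^K$. A vertex is created with degree at most $b+1$, and its degree never changes. The flows of the children of $e$ sum to $3\varphi(e)$, so

$$\sum_{e\in G_K}\varphi(e)=3^K. \tag{1}$$

**Lemma 4:** The number of vertices satisfies $b^{K-1}\le n\le 3b^K$. When all edges have unit length, every ball of radius $r\ge1$ in $G$ holds at most $3b(2b+1)\,r^d$ vertices.

**Proof:** We first show that every edge has at most $2b^k$ descendants $k$ generations later. Put $\theta=3/b$, and give an edge of state $\sigma$ the weight

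$$a(\sigma)=\begin{cases}1+\frac12\theta^{\sigma}&\text{if }\sigma\ge0,\\[2pt] \frac32\,\theta^{-\sigma}&\text{if }\sigma\le0.\end{cases}$$

For $\sigma<0$ the children weigh $3a(\sigma+1)=b\,a(\sigma)$ in total. For $\sigma\ge0$ they weigh

$$b\,a(\sigma+1)+2a(-\sigma)=b+\tfrac92\theta^\sigma\le b\,a(\sigma),$$

since $b\ge9$. This is where $d\ge2$ is needed. All weights are at most $\frac32$, and edges of nonnegative state weigh at least $1$. So at most $\frac32b^k$ descendants in generation $k$ have nonnegative state. The total number $N_k$ of descendants therefore satisfies $N_0=1$ and

$$N_{k+1}\le3N_k+\tfrac32(b-1)b^k .$$

By induction, $N_k\le2b^k$.

For an edge $e$ of $G_{K-k}$, let the *piece* of $e$ be the subgraph of $G_K$ formed by its descendants. A piece is connected, so it has at most $3b^k$ vertices. In particular $n\le3b^K$. Taking middle children $K-1$ times from the root gives $b^{K-1}$ edges, each of which creates new vertices, so $n\ge b^{K-1}$.

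Pieces meet only at vertices of $G_{K-k}$, and a path through a piece from one end to the other has at least $3^k$ edges. Thus a path of fewer than $3^k$ edges that starts in the piece of $e$ stays in the pieces of edges sharing an endpoint with $e$. There are at most $2b+1$ such edges, including $e$. If $r<3^K$, choose $k$ with $3^{k-1}\le r<3^k$. Then $b^k\le br^d$, and the bound follows. If $r\ge3^K$, use $n\le3r^d$. □

## 4 Embedding the series-parallel graphs

In this section we show that every embedding of $G$ has long edges on average, and then derive Theorem 1.

**Theorem 5:** Every one-to-one map $h:V\to\mathbb Z^d$ satisfies

$$S\triangleq 3^{-K}\sum_{e=(x,y)\in G_K}\varphi(e)\,|h(y)-h(x)|\ \ge\ \frac{\sqrt{K-1}}{2200}.$$

**Proof:** Note that $S\ge1$, by (1). Choose a random sequence of edges $e_0,\dots,e_K$. Here $e_0$ is the edge of $G_0$, and $e_{i+1}$ is a child of $e_i$, chosen with probability proportional to its flow. So the left child, the right child, and the set of middle children each have probability $\frac13$. An edge $e$ of $G_i$ equals $e_i$ with probability $3^{-i}\varphi(e)$, and $e_i$ determines all the earlier edges.

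Define the *velocity* of an edge $e=(x,y)$ of $G_i$ by

$$w(e)\triangleq\frac{h(y)-h(x)}{3^{K-i}},$$

and put $W_i=w(e_i)$. The velocity of an edge is the average of its left, middle and right velocities. Hence $W_0,\dots,W_K$ is a martingale, and

$$\mathbb E|W_i|\le\mathbb E|W_K|=S. \tag{2}$$

When $\sigma(e_i)=0$, let $T_i$ be the first time $j>i$ at which $e_j$ is a left or right child, and let $T_i=K$ if there is no such time. Define $\Phi(w)\triangleq\sqrt{S^2+|w|^2}$. The argument rests on two lemmas, whose proofs follow this one.

**Lemma 6:** [Bending Lemma] If $i\le K-2$ and $\sigma(e_i)=0$, then $\mathbb E\big[\,|W_{T_i}-W_i|\ \big|\ e_i\big]\ge\frac1{33}$.

**Lemma 7:** Let $|w|\le4S$ and $0<\gamma\le1$. If $Z$ is a random vector with $\mathbb EZ=0$ and $\mathbb E|Z|\ge\gamma$, then

$$\mathbb E\,\Phi(w+Z)-\Phi(w)\ \ge\ \frac{\gamma^2}{1064\,S}.$$

Call a time $i\le K-2$ *good* if $\sigma(e_i)=0$ and $|W_i|\le4S$. We first count the good times.

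The states $\sigma(e_i)$ form a Markov chain, which we may continue beyond time $K$. From state $0$ it takes $J$ middle steps, one step to state $-J$, and $J$ steps back to $0$, where $\Pr[J=j]=\frac23\cdot 3^{-j}$. The expected length of this cycle is $2\,\mathbb EJ+1=2$. The cycles that start at times $0,\dots,K-2$ cover all of those times. Taking expectations,

$$K-1\le2\sum_{i=0}^{K-2}\Pr[\sigma(e_i)=0].$$

By (2), $\Pr[|W_i|>4S]\le\frac14$ for every $i$. So the expected number of good times is at least $(K-1)/4$.

Now put $\delta_j=\mathbb E[\Phi(W_{j+1})\mid e_j]-\Phi(W_j)$. Since $\Phi$ is convex, $\delta_j\ge0$. Since $S\le\Phi(w)\le S+|w|$,

$$\mathbb E\sum_{j=0}^{K-1}\delta_j=\mathbb E\,\Phi(W_K)-\Phi(W_0)\le S. \tag{3}$$

Suppose that $i$ is good, an event determined by $e_i$. By optional stopping, $W_{T_i}-W_i$ has conditional mean zero. Lemmas 6 and 7 then give

$$\mathbb E\Big[\sum_{j=i}^{T_i-1}\delta_j\ \Big|\ e_i\Big]=\mathbb E[\Phi(W_{T_i})\mid e_i]-\Phi(W_i)\ \ge\ \frac1{33^2\cdot1064\,S}.$$

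The states at times strictly between $i$ and $T_i$ are positive. Hence the ranges $\{i,\dots,T_i-1\}$ of different good times are disjoint. Summing over the good times and using (3), we obtain

$$S\ \ge\ \frac{K-1}{4}\cdot\frac1{33^2\cdot1064\,S}.$$

The theorem follows, because $4\cdot33^2\cdot1064<2200^2$. □

**Proof of Lemma 6:** Let $e_i=e=(x,y)$ and $k=K-i\ge2$. Put $z_0=e$, and for $1\le j\le k-1$ let $z_j$ be a uniformly random middle child of $z_{j-1}$. For $1\le j\le k$ let $f_j$ be the left child of $z_{j-1}$.

The edges $f_1,\dots,f_k$ follow one another from $x$ to a vertex $v$. This vertex is created when $z_{k-1}$ is replaced. So $v$ is uniform over $b^{k-1}=m^d$ distinct vertices, where $m=3^{k-1}\ge3$. The point $p=h(x)+\sum_{j=1}^k3^{k-j}w(e)$ does not depend on the random choices, and

$$h(v)-p=\sum_{j=1}^k3^{k-j}\big(w(f_j)-w(e)\big).$$

With probability $3^{-j}$, we have $T_i=i+j$ and $e_{T_i}$ is a left child. Conditioned on this event, $e_{T_i}$ is distributed as $f_j$. Therefore

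$$\mathbb E\big[\,|W_{T_i}-W_i|\ \big|\ e_i\big]\ \ge\ \sum_{j=1}^k3^{-j}\,\mathbb E|w(f_j)-w(e)|\ \ge\ 3^{-k}\,\mathbb E|h(v)-p|.$$

At most $(m/3+1)^d\le\frac49m^d$ lattice points lie within distance $m/6$ of $p$. Since $h$ is one-to-one, $\mathbb E|h(v)-p|\ge\frac59\cdot\frac m6$. Dividing by $3^k=3m$ gives $\frac5{162}>\frac1{33}$. □

**Proof of Lemma 7:** Define $D(z)=\Phi(w+z)-\Phi(w)-\langle\nabla\Phi(w),z\rangle$. This function is convex and nonnegative, and $D(0)=0$. The least eigenvalue of the Hessian of $\Phi$ at $u$ is $S^2/\Phi(u)^3$. For $|u|\le5S$ it is at least $1/(133S)$. So $D(z)\ge|z|^2/(266S)$ whenever $|z|\le S$.

Put $\eta=\gamma/2\le S$. For $|z|\ge\eta$, convexity gives

$$D(z)\ \ge\ \frac{|z|}{\eta}\,D\Big(\frac{\eta z}{|z|}\Big)\ \ge\ \frac{\eta|z|}{266S}.$$

Thus $D(z)\ge\eta(|z|-\eta)/(266S)$ for all $z$. Since $\mathbb EZ=0$, we conclude that $\mathbb E\,\Phi(w+Z)-\Phi(w)=\mathbb E\,D(Z)\ge\eta^2/(266S)$. □

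**Proof of Theorem 1:** Let $\rho_0$ be the shortest-path metric of $G$ with unit lengths. By [GNRS04] there is an $\ell_1$ metric $\rho$ with $\rho_0\le\rho\le O(1)\cdot\rho_0$. Each ball of $\rho$ is contained in the ball of $\rho_0$ with the same center and radius. By Lemmas 3 and 4, a constant multiple of $\rho$ is $d$-spreading. Equation (1) now gives $\tau_d^{\rm cut}(G)=O(b^K3^K)$.

Theorem 5 gives $\mathsf{opt}_d(G)=\Omega(b^K3^K\sqrt K)$, and Lemma 4 gives $K=\Theta(\log n)$. □

## 5 Flattening a three-dimensional embedding

In this section we prove Theorem 2. For integers $K\ge2$ and $A\ge1$, the graph $H=H(K,A)$ has the $n=A\cdot16^K$ vertices

$$(t,y),\qquad t\in\{0,\dots,A4^K-1\},\quad y=(y_0,\dots,y_{K-1})\in\{0,1,2,3\}^K.$$

We call $t$ the *time* of the vertex, $y$ its *strand*, and $y_j$ its *digit* $j$. A time $t$ is a *switching time* of digit $j$ if $t\equiv2A4^j\pmod{A4^{j+1}}$. There are two kinds of edges, all of unit capacity.

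- A *strand edge* joins $(t-1,y)$ to $(t,y)$.
- A *switch edge* joins $(t,y)$ to $(t,y')$ if $y$ and $y'$ differ in exactly one digit, and $t$ is a switching time of that digit.

No time is a switching time of two digits, so the maximum degree is five.

### 5.1 Two embeddings

The first embedding brings strands together at their switching times. It uses the third coordinate to keep them apart while they move.

**Lemma 8:** If $A\ge\sqrt K$, then $H$ has an embedding in $\mathbb Z^3$ of cost $O(n)$ whose metric is $2$-spreading.

**Proof:** Define two functions of period $4$ by their values for $u\in[0,4]$:

$$\xi(u)=\min\{1,|u-2|\},\qquad \zeta(u)=\begin{cases}\min\{1,\,4\,\mathsf{dist}(u,\mathbb Z)\}&\text{if }1\le u\le3,\\0&\text{otherwise.}\end{cases}$$

Their Lipschitz constants are $1$ and $4$. Put $\xi_j(t)=4^j\xi\big(t/(A4^j)\big)$ and $\zeta_j(t)=4^j\zeta\big(t/(A4^j)\big)$. Define a map to $\mathbb R^3$ by

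$$g_0(t,y)=\Big(t,\ \sum_j(y_j-\tfrac32)\,\xi_j(t),\ \sum_j(y_j-\tfrac32)\,\zeta_j(t)\Big).$$

*Edge lengths.* Both $\xi_j$ and $\zeta_j$ vanish at the switching times of digit $j$, so switch edges have length zero under $g_0$. For a random strand, the numbers $y_j-\frac32$ are independent, with mean $0$ and variance $\frac54$. The mean squared length of the strand edges between two consecutive times is therefore at most $1+\frac54\cdot17K/A^2<23$. So the total length under $g_0$ is $O(n)$.

*Counting points.* Fix $t$, and call digit $j$ *raised* if $\zeta_j(t)>0$. If digit $j$ is not raised, then either $\xi_j(t)=4^j$ or $t$ is a switching time of $j$.

Suppose that $i<j$ are both raised. Then $\mathsf{dist}(t/A,4^j\mathbb Z)\ge\mathsf{dist}(t/A,4^{i+1}\mathbb Z)>4^i$, and hence

$$\zeta_j(t)=\min\{4^j,\ 4\,\mathsf{dist}(t/A,4^j\mathbb Z)\}\ \ge\ 4^{i+1}\ \ge\ 4\zeta_i(t). \tag{4}$$

Let $m\ge0$ be an integer. We count the strands $y$ for which the last two coordinates of $g_0(t,y)$ lie in a given axis-parallel square of side $2\cdot4^m$.

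Call digit $j$ *exceptional* if $j<m$, or $t$ is a switching time of $j$, or $0<\zeta_j(t)<4^m$. By (4), at most one $j\ge m$ meets the last condition. So the exceptional digits can be fixed in at most $4^{m+2}$ ways.

The values $\zeta_j(t)$ of the other raised digits are at least $4^m$, and by (4) each is at least four times the previous one. Distinct choices of these digits therefore give third coordinates at least $4^m$ apart, and at most three choices are possible. Once these digits are fixed, all remaining digits have $j\ge m$ and $\xi_j(t)=4^j$. Distinct choices of them give second coordinates at least $4^m$ apart, so again at most three are possible.

The count is thus at most $144\cdot4^m$. Given $r\ge1$, take $r\le4^m<4r$ and sum over the times. An axis-parallel cube of side $2r$ contains the images of at most $(2r+1)\cdot576r\le12^3r^2$ vertices.

*Rounding.* In particular, at most $12^3$ vertices share a value of $\lfloor g_0(v)\rfloor$, where the floor is taken in each coordinate. Give every vertex $v$ its own point of $12\lfloor g_0(v)\rfloor+\{0,\dots,11\}^3$. This embedding is within a constant distance of $12g_0$. So it costs $O(n)$, and its balls of radius $r\ge1$ hold $O(r^2)$ vertices. By Lemma 3, multiplying it by a constant integer makes its metric $2$-spreading. □

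**Lemma 9:** If $A\le K$, then $\mathsf{opt}_2(H)=O\big(n\sqrt{K/A}\big)$.

**Proof:** Read $y$ as the integer $\sum_jy_j4^j$, and let $M$ be the largest power of $4$ not exceeding $\sqrt{K/A}$. Place $(t,y)$ at

$$\big(Mt+(y\bmod M),\ \lfloor y/M\rfloor\big).$$

This map is one-to-one. A strand edge has length $M$. A switch edge of digit $j$ has length at most $M+3\cdot4^j/M$, and there are $\frac38n/(A4^j)$ such edges. The cost is $O\big(nM+nK/(AM)\big)$. □

### 5.2 The lower bound in the plane

We now show that Lemma 9 is tight.

**Theorem 10:** $\mathsf{opt}_2(H)=\Omega\big(n\sqrt{K/A}\big)$.

**Proof:** Fix an embedding in $\mathbb Z^2$ and draw every edge as a straight segment. For a region $R$, let $\nu_e(R)$ be the Euclidean length of the part of edge $e$ inside $R$, and put $\nu(R)=\sum_e\nu_e(R)$. The total length $\Lambda=\nu(\mathbb R^2)$ is at most the cost of the embedding.

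Squares in this proof are axis-parallel and half-open. We write $s_Q$ for the side of a square $Q$, and $kQ$ for the concentric square of side $ks_Q$. The next lemma, proved at the end of the section, isolates the places where the drawing is dense.

**Lemma 11:** [Tiling Lemma] For every $\lambda>0$ there are a partition $\mathcal Q$ of the plane into squares, and a set $B$ of at most $169\Lambda/\lambda$ lattice points, such that:

(a) $\sum_{Q\in\mathcal Q}\nu(3Q)^2/s_Q^2\le1305\,\lambda\Lambda$;

(b) if $Q\in\mathcal Q$ and $3Q$ contains two or more lattice points, then all of them are in $B$.

*Blocks.* Choose a level $j\in\{1,\dots,K-1\}$, a switching time $t^*$ of digit $j$, and values for all digits above $j$. For $i<j$, the time $t_i=t^*-2A4^i$ is a switching time of digit $i$, and $0<t_{j-1}<\dots<t_0<t^*$. The corresponding *block* consists of the vertices that have the chosen digits and a time in $[t_{j-1},t^*]$. There are $16^{K-j-1}$ blocks of level $j$, and they are disjoint.

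Label a strand edge by its strand. Label a switch edge by the one of its two strands in which the switched digit is smaller. For a block $X$ of level $j$, let $\Pi_X$ be the set of ordered pairs of edges inside $X$ whose labels differ in digit $j$. For such a pair, $j$ is the highest digit in which the labels differ. Hence the sets $\Pi_X$, taken over all blocks of all levels, are disjoint.

*A random $K_{3,3}$ in a block.* Write a vertex of $X$ as $(t;y_j,y_{j-1},z)$, where $z$ is the word formed by the $j-1$ lowest digits. Choose six such words $p^0,p^1,p^2,q^0,q^1,q^2$ independently and uniformly. For $\alpha,\beta\in\{0,1,2\}$ put

$$L_\alpha=(t_{j-1};\alpha,3,p^\alpha),\qquad R_\beta=(t^*;3,\beta,q^\beta).$$

Let $P_{\alpha\beta}$ be the following path from $L_\alpha$ to $R_\beta$. It first switches digit $j-1$ to $\beta$, and then moves forward in time. At time $t_i$, for $i=j-2,\dots,0$, it switches digit $i$ to $q^\beta_i$ if necessary. At time $t^*$ it switches digit $j$ to $3$.

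At every time $t\in[t_{j-1},t^*]$, the first vertex of $P_{\alpha\beta}$ with time $t$ has a uniformly distributed word $z$. So it equals any given vertex with probability at most $4^{1-j}$. A strand edge is used only if its later endpoint is such a first vertex, and a switch edge only if one of its two endpoints is. Therefore

$$\Pr[e\in P_{\alpha\beta}]\le8\cdot4^{-j}\qquad\text{for every edge }e. \tag{5}$$

Call the path *trapped* if all its vertices are placed in $B$, and let $n_X$ be the number of vertices of $X$ placed in $B$. Averaging over the $A4^j/2$ times in $(t_{j-1},t^*]$ gives

$$\Pr[P_{\alpha\beta}\text{ is trapped}]\ \le\ \frac{2}{A4^j}\cdot4^{1-j}\,n_X=\frac{8\,n_X}{A\,16^j}. \tag{6}$$

There are $18$ pairs of paths $P_{\alpha\beta},P_{\alpha'\beta'}$ with $\alpha<\alpha'$ and $\beta\ne\beta'$. Call them *opposite* pairs. The two paths of an opposite pair depend on different random words, so they are independent. Also, the label of every edge of $P_{\alpha\beta}$ has digit $j$ equal to $\alpha$. So an edge of one path and an edge of the other always form a pair in $\Pi_X$.

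*Counting intersections.* The nine drawn paths define a continuous map of $K_{3,3}$ to the plane. By [vK32], the two paths of some opposite pair meet, at a point of some square $Q\in\mathcal Q$. If one of them lies inside $3Q$, it is trapped, by (b). Otherwise each of them runs from $Q$ to the outside of $3Q$, and so has length at least $s_Q$ in $3Q$. In every outcome, then,

$$1\ \le\ \#\{\text{trapped paths}\}+\sum_{(P,P')\text{ opposite}}\ \sum_{Q\in\mathcal Q}\frac1{s_Q^2}\sum_{e\in P,\ e'\in P'}\nu_e(3Q)\,\nu_{e'}(3Q).$$

Take expectations, using (5), (6) and independence, and multiply by $16^j$:

$$16^j\ \le\ \frac{72\,n_X}{A}+1152\sum_{Q\in\mathcal Q}\frac1{s_Q^2}\sum_{(e,e')\in\Pi_X}\nu_e(3Q)\,\nu_{e'}(3Q).$$

We sum this over all blocks. Each level contributes $16^{K-1}=n/(16A)$ on the left. Within a level the numbers $n_X$ add up to at most $|B|$, because the embedding is one-to-one. The sets $\Pi_X$ are disjoint, so for each $Q$ the innermost sums add up to at most $\nu(3Q)^2$. By Lemma 11,

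$$\frac{(K-1)\,n}{16A}\ \le\ \frac{72(K-1)}{A}\cdot\frac{169\Lambda}{\lambda}+1152\cdot1305\,\lambda\Lambda .$$

Choose $\lambda=32\cdot72\cdot169\,\Lambda/n$. The first term on the right is then half of the left side. Hence $(K-1)n/A=O(\Lambda^2/n)$, which proves the theorem. □

**Proof of Lemma 11:** Consider the dyadic squares of side at least $\frac14$, and call such a square *heavy* if $\nu(3Q)>\lambda s_Q^2$. The drawing is bounded and has finite length, so there are finitely many heavy squares. Let $\mathcal M$ be the set of maximal heavy squares, which are pairwise disjoint. Let $\mathcal Q$ consist of $\mathcal M$ and the dyadic squares of side $\frac14$ outside the union of $\mathcal M$. The latter squares are not heavy.

Scan $\mathcal M$ in order of nonincreasing side. Select $Q$ if $3Q$ is disjoint from $3Q_0$ for every previously selected $Q_0$. The selected squares are heavy and have disjoint triples, so their total area is at most $\Lambda/\lambda$. For every $Q\in\mathcal M$ there is a selected $Q_0$ with $3Q\subseteq9Q_0$. Consequently,

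$$\sum_{Q\in\mathcal M}s_Q^2\le81\Lambda/\lambda .$$

Let $B$ be the set of lattice points in the squares $9Q_0$, over all selected $Q_0$. Each such square holds at most $(9s_{Q_0}+1)^2\le169s_{Q_0}^2$ lattice points, so $|B|\le169\Lambda/\lambda$. Property (b) holds for $Q\in\mathcal M$ by the choice of $B$. For the other squares, $3Q$ has side $\frac34$ and holds at most one lattice point.

It remains to prove (a). If $Q\in\mathcal M$, its parent $Q'$ is not heavy, and $3Q\subseteq3Q'$. So $\nu(3Q)\le4\lambda s_Q^2$, and the squares of $\mathcal M$ contribute at most $16\lambda^2\cdot81\Lambda/\lambda=1296\lambda\Lambda$. Every other $Q\in\mathcal Q$ contributes at most $\lambda\,\nu(3Q)$. The triples of these squares cover each point at most nine times, so together they contribute at most $9\lambda\Lambda$. □

**Proof of Theorem 2:** Take $H=H(K,A)$ with $A=\lceil\sqrt K\,\rceil$, so that $K=\Theta(\log n)$. Lemma 8 gives (i). Lemma 9 and Theorem 10 give $\mathsf{opt}_2(H)=\Theta(nK^{1/4})$, which is (ii). □
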